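# Which Update Schedules Generalize in Adversarial Training? A Dichotomy with Free Training at Its Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Free adversarial training updates the model at every step of the attack, whereas PGD training updates it only at the end. The smaller generalization gap of free training has been attributed to this difference, but the supporting theory compares upper bounds only. We determine exactly which ways of distributing weight updates along a projected gradient attack are stable. For losses concave in the perturbation, the updates must be non-increasing along the attack. For nonconcave losses, they must decay at an exponential rate set by the curvature. On convex problems with bilinear coupling, every such schedule has generalization gap $O(t/n)$, where $t$ is the sum of the weight step sizes and $n$ is the sample size. Every other schedule can have a constant gap at $t=O(\log^2 n)$. In the concave case, free training is therefore the stable schedule that trains on the strongest attacks, and it resists overfitting superpolynomially longer than PGD training at the same cost. We also prove that free training attains the optimal population robust risk on convex-concave problems, and we separate it from exact-attack training on a shallow network.

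## 1 Introduction

Adversarial training (AT) fits a model to perturbed inputs found by an attack (Madry et al., 2018). It is prone to *robust overfitting*: the robust test error grows while the robust training error keeps falling (Rice et al., 2020).

Cheng, Fu and Farnia (2024) observed that free AT (Shafahi et al., 2019), which updates weights and perturbations simultaneously, has a much smaller generalization gap than vanilla AT. They supported this observation with stability upper bounds. Their bound for free AT needs a lower bound on the attack gradient, has a growth rate exponential in the number of replays, and comes without a guarantee on the population risk. A comparison of upper bounds also cannot show that one algorithm generalizes better than another. They left the comparison of actual gaps open, in particular for linear or shallow classifiers.

We study the question behind that comparison: which property of free AT prevents overfitting, and is that property necessary? Rescale the attack on one mini-batch to the time interval $[0,1]$. A *schedule* is a probability measure $\mu$ on this interval that specifies when the weight step is spent. Free AT is the uniform measure, and PGD training is the point mass at $1$. Let $\sigma$ be the nonconcavity of the loss in the perturbation, multiplied by the sum of the attack step sizes. Our main result is that

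$$
\mu\ \text{is stable}\quad\Longleftrightarrow\quad e^{2\sigma s}\mu(ds)\ \text{has a non-increasing density on }(0,1].
$$

The reason is easiest to see for a convex-concave loss. Consider two runs whose weights differ by $d$ and whose perturbations differ by $e(s)$. The component along $d$ of the difference of their weight gradients is at least a positive multiple of $\frac{d}{ds}\|e(s)\|^2$. This derivative can be negative at any given time, including the end of the attack. However, $e(0)=0$, because the perturbation is re-initialized. The integral of the derivative against a non-increasing density is therefore nonnegative. For any other schedule, a suitable loss makes the integral negative, and we convert the resulting expansion into actual overfitting.

Our contributions are:

- Stability bounds for all schedules satisfying the condition, including for nonconvex-nonconcave losses. They need no gradient lower bound and do not grow with the number of replays (Theorem 2).
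- The optimal $O(n^{-1/2})$ excess robust risk for free AT on convex-concave problems, at every batch size (Theorem 3).
- Lower bounds on the actual gap of every other schedule, tight up to a logarithm for PGD training (Theorems 4 and 5).
- A shallow classifier on which exact-attack AT has robust training error $0$ and robust test error $1-o(1)$, while free AT has robust test error $o(1)$ (Theorem 6).

Our attacks use plain projected gradient ascent, whereas Cheng et al. normalize the attack gradient. Remark 3 shows that normalization can destroy stability. Our lower bounds are high-dimensional worst-case constructions that depend on the hyperparameters.

## 2 Related Work

**Generalization in Adversarial Training:** Xing et al. (2021) and Xiao et al. (2022) bound the stability of vanilla AT through the nonsmoothness of the adversarial loss. Their lower bounds concern the distance between parameters, which does not imply a generalization gap. Tian and Mao (2025) give upper bounds in terms of the expansiveness of the attack and single out the sign function as harmful. Xiao et al. (2024) obtain stability by adding a Moreau-envelope outer loop. In our results, stability comes from the timing of the updates alone.

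**Uniform Stability and Lower Bounds:** We use the framework of Bousquet and Elisseeff (2002) and Hardt et al. (2016). Theorem 5 adapts the nonsmooth argument of Bassily et al. (2020). Amir et al. (2021) and Vansover-Hager et al. (2025) prove that gradient descent and multi-pass SGD overfit nonsmooth convex problems. We borrow from this literature the plan of steering the iterate into a direction that only unseen examples penalize, and Theorem 6 adapts the construction of Amir et al. The steering in Theorem 4 is different: it comes from truncating the attack, and it persists as the weight step size tends to zero.

**Generalization in Minimax Learning:** Farnia and Ozdaglar (2021), Lei et al. (2021) and Ozdaglar et al. (2022) study a maximization variable shared by all examples. The last of these also compares gradient descent ascent (GDA) with full maximization in that setting. For convex-concave losses, Farnia and Ozdaglar prove a GDA bound exponential in the number of steps and show that it is tight for a bilinear loss. Theorem 2(a) is a weighted version of their calculation. Theorem 2(b) shows that re-initialization removes the exponential growth. Our energy estimates are in the spirit of dissipativity theory (Willems, 1972) and primal-dual analysis (Chambolle and Pock, 2011).

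## 3 Preliminaries

Let $h(w,\delta;z)$ be the loss of weights $w\in W$ on the example $z$ perturbed by $\delta\in\Delta$. The set $W\ni0$ is closed and convex. The set $\Delta$ is compact and convex, with Euclidean diameter $D$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, write

$$
\ell(w;z)=\max_{\delta\in\Delta}h(w,\delta;z),\qquad R(w)=\mathbb E_z\,\ell(w;z),\qquad R_S(w)=\frac1n\sum_{j=1}^n\ell(w;z_j).
$$

An algorithm with output $\hat w$ has generalization gap $\mathcal E_{\rm gen}=\mathbb E[R(\hat w)-R_S(\hat w)]$. Norms are Euclidean or operator norms, and $\mathcal P$ denotes Euclidean projection.

### 3.1 Adversarial Training

Given a schedule $\mu$ and an integer $m$, put $p_0=\mu([0,\frac1m])$ and $p_i=\mu((\frac im,\frac{i+1}m])$ for $1\le i<m$.

> **Algorithm $A_\mu$.** *Input:* rounds $N$, replays $m$, batch size $b$, attack step $\alpha$, weight step per round $\eta$.
>
> Set $w=0$ and $\eta_i=\eta p_i$. In each round:
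>
> 1. Draw a uniformly random set $B$ of $b$ sample indices.
> 2. Draw $\delta_j$, $j\in B$, independently from a fixed distribution on $\Delta$.
> 3. For $i=0,\dots,m-1$, update simultaneously
> $$w\leftarrow\mathcal P_W\Big(w-\frac{\eta_i}{b}\sum_{j\in B}\nabla_wh(w,\delta_j;z_j)\Big),\qquad \delta_j\leftarrow\mathcal P_\Delta\big(\delta_j+\alpha\nabla_\delta h(w,\delta_j;z_j)\big).$$

We call $t=\eta N$ the *training time* and $\tau=\alpha m$ the *attack time*. The cost is $T=mN$ gradient evaluations for every schedule.

The uniform schedule gives $A_{\rm Free}$. The point mass at $1$ gives $A_{\rm PGD}$, which takes $m-1$ attack steps and then one weight step. The algorithm $A_{\rm Vanilla}$ takes that weight step at an exact maximizer.

Let $w_{r,i}$ be the weights before replay $i$ of round $r$, and let $\bar w=\frac1N\sum_{r,i}p_iw_{r,i}$. Unless stated otherwise, $\hat w$ may be either $\bar w$ or the last iterate.

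## 4 Stability and Generalization in Adversarial Training

**Assumption 1.** The loss $h$ is $L$-Lipschitz in $w$, and $|h(w,\delta;z)-h(w,\delta';z)|\le\Omega$ for all $w,\delta,\delta',z$.

**Assumption 2.** The loss $h$ is twice continuously differentiable. On $W\times\Delta$, each of its three Hessian blocks has norm at most $\beta$, and
$$\nabla^2_{ww}h\succeq-\rho_wI,\qquad\nabla^2_{\delta\delta}h\preceq\rho_\delta I,\qquad \rho_w,\rho_\delta\ge0 .$$

One may always take $\rho_w=\rho_\delta=\beta$, so no convexity or concavity is assumed. We say that the *coupling is bilinear* if $\nabla^2_{\delta w}h$ depends only on $z$. A problem is *normalized* if $L=\beta=1$, $|h|\le1$, and $\Delta$ is the Euclidean unit ball.

Since $\ell$ is $L$-Lipschitz in $w$, the following standard result applies.

**Theorem 1** (Hardt et al., 2016, Theorem 2.2). *If $\mathbb E\|\hat w(S)-\hat w(S')\|\le\epsilon$ for all $S,S'$ that differ in one example, then $|\mathcal E_{\rm gen}|\le L\epsilon$.*

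**Definition 1.** For $\sigma\ge0$, a schedule is *$\sigma$-admissible* if its restriction to $(0,1]$ has a density $e^{-2\sigma s}q(s)$ with $q$ non-increasing. An atom at $0$ is allowed.

## 5 Stability-based Generalization Bounds

Proofs are deferred to Appendix A. Assumptions 1 and 2 hold throughout, and all upper bounds assume $\alpha\le1/\beta$ and $\eta_i\le1/\beta$.

**Theorem 2** (Admissible schedules are stable). *Let $\mu$ be $\sigma$-admissible and let $\rho_\delta\tau\le\sigma$.*

*(a) For every loss,*
$$|\mathcal E_{\rm gen}(A_\mu)|\le\frac{2L^2t}{n}\,e^{(\rho_w+\alpha\beta^2)t}.$$

*(b) If $\rho_w=0$, the coupling is bilinear, and $16\beta^2\eta\tau\le1$, then for every $t$,*
$$|\mathcal E_{\rm gen}(A_\mu)|\le\frac{4L^2t}{n}.$$

Part (b) matches, up to a factor of two, the bound of Hardt et al. for smooth convex training without an adversary. It holds even though $\ell$ may be nonsmooth.

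**Remark 1.** The growth rate in part (a) is at most $2\beta$ for every $m$. It tends to the non-adversarial rate $\rho_w$ as the attack is discretized more finely. The corresponding rate in Theorem 4 of Cheng et al. is exponential in $m$.

Stability alone could be achieved by not attacking at all. The next result shows that free AT also solves the robust problem.

**Theorem 3** (Population risk of $A_{\rm Free}$). *Let $\rho_w=\rho_\delta=0$. For every $w^*\in W$, the averaged output of $A_{\rm Free}$ satisfies*
$$
\mathbb E R(\bar w)-R(w^*)\le\frac{\|w^*\|^2}{2t}+\frac{D^2}{2\tau}+\frac{\Omega+3L^2\eta}{m}+L^2\eta\,\mathbf 1_{\{b<n\}}+\mathcal E_{\rm gen}.
$$

Consider a normalized problem with $\|w^*\|\le1$. Take any batch size, any $N\ge16n$, and $t=\sqrt n$. With $\alpha=n^{-1/2}$ and $m=n$, Theorems 2(a) and 3 give excess risk $O(n^{-1/2})$. With bilinear coupling, $\alpha=1$ and $m=\lfloor\sqrt n\rfloor$ suffice by Theorem 2(b). This rate is optimal even without an adversary (Nemirovski and Yudin, 1983).

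## 6 Lower Bounds on the Actual Generalization Gap

**Theorem 4** (All other schedules overfit). *Fix $\sigma\ge0$ and a schedule $\mu$ that is not $\sigma$-admissible. There are $c,C>0$, depending only on $\mu$ and $\sigma$, with the following property. Let*
$$n\ge2,\quad 1\le b\le n,\quad\alpha\le1,\quad\tau\ge C,\quad t\ge C\log^2n,\quad N\ge n^C .$$
*Then there is a normalized problem with bilinear coupling, $\rho_w=0$ and $\rho_\delta=\sigma/\tau$, on which $A_\mu$, with zero or uniformly random starts, satisfies*
$$
\min\big\{\mathcal E_{\rm gen},\ \mathbb ER(\hat w)-R(0)\big\}\ \ge\ c\,\min\Big\{1,\ \frac{1}{\log n}\sqrt{\frac t\tau}\Big\}.
$$
*Moreover, $R_S(\hat w)\le\min_WR_S+C/\tau$ with probability at least $0.99$. For $A_{\rm PGD}$, the condition $N\ge n^C$ can be replaced by $N\ge C(n/b)\log^2n$.*

Theorems 2(b) and 4 concern the same class of problems, so together they give a dichotomy.

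**Corollary 1** (Dichotomy). *Fix $\sigma$ and $\mu$. Let $\alpha=1$, let $m$ be a sufficiently large constant, let $t=m\log^2n$, and let $N$ be sufficiently large. Over normalized problems with bilinear coupling, $\rho_w=0$ and $\rho_\delta\le\sigma/\tau$, the worst-case gap of $A_\mu$ is $O(\log^2n/n)$ if $\mu$ is $\sigma$-admissible. Otherwise it is at least a positive constant.*

In particular, there is a convex-concave problem on which $A_{\rm PGD}$ has a constant gap after $O(\log^2n)$ epochs and training time $O(\log^2 n)$. With the same hyperparameters, $A_{\rm Free}$ needs training time of order $n$ before its gap can be constant.

**Remark 2** (Free AT is extremal). Let $\mu_\sigma(ds)\propto e^{-2\sigma s}ds$. On $(0,1]$, every $\sigma$-admissible schedule $\mu$ has a non-increasing density with respect to $\mu_\sigma$. Hence $\mu((s,1])\le\mu_\sigma((s,1])$ for all $s$. Thus $\mu_\sigma$ is the stable schedule that places its updates latest in the attack, and $\mu_0$ is free AT. Even skipping a fixed initial fraction of the weight updates of free AT destroys stability. For $\sigma>0$, free AT itself falls under Theorem 4, and $\mu_\sigma$ is the mildest tapering that repairs it.

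For PGD training, the lower bound is nearly tight.

**Theorem 5** (Generalization bound of $A_{\rm PGD}$). *If $\rho_w=\rho_\delta=0$ and $m\ge2$, then*
$$|\mathcal E_{\rm gen}(A_{\rm PGD})|\le2LD\sqrt{t/\tau}+2L^2\sqrt{\eta t}+4L^2t/n .$$

Under the conditions of Theorem 4, if $t\le\tau\le\min\{n,1/\eta\}$, the worst-case gap of $A_{\rm PGD}$ is therefore $\sqrt{t/\tau}$ up to a factor $O(\log n)$. In full-batch training, tuning does not remove the separation.

**Corollary 2** (Tuned full-batch rates). *Let $b=n\ge2$ and $T\le n$. Consider the worst-case excess risk over normalized convex-concave problems and comparators $\|w^*\|\le1$. With $T$ gradient evaluations, $A_{\rm Free}$ achieves $O(T^{-1/2})$. For all $\alpha,\eta\le1$ and $mN=T$, the excess risk of $A_{\rm PGD}$ is at least $c\,T^{-1/4}/\log^2n$.*

## 7 A Separation for Shallow Classifiers

We now compare free AT with exact attacks on a binary classifier $f_w$, using the margin loss $h=-yf_w(x+\delta)$. An example is a *robust error* if $\ell\ge0$.

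**Theorem 6.** *Let $n$ be sufficiently large, $1\le b\le n$, $\eta=n^{-1/2}$ and $N=16\lceil2n\log n\rceil$. Let $\Delta$ be the unit $\ell_1$ ball. There are a distribution and a one-hidden-layer network, with fixed hidden units and output coefficients affine in $w$, such that:*

*(a) With probability at least $1-1/n$, $A_{\rm Vanilla}$ has robust training error $0$ and robust test error at least $1-1/n$, although an earlier iterate had robust test error $0$.*

*(b) With the same $\eta,N,b$, and with $m=\lfloor\sqrt n\rfloor$ and $\alpha=1/32$, the averaged output of $A_{\rm Free}$ has expected robust training and test errors $O(\log n/\sqrt n)$.*

**Remark 3** (Normalization). Cheng et al. replace the attack gradient by the nearest extreme point of $\Delta$. On this network, one such step of size $1$ from zero is the exact attack. Normalized free AT with two replays and weight step $\eta$ per replay then overfits as in part (a); see Appendix A.6.

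## 8 Conclusion

For projected gradient attacks, the worst-case generalization of adversarial training is decided by how the weight updates are distributed along the attack. Free AT lies on the boundary of the stable schedules for concave attack problems, and exponential tapering takes its place for nonconcave ones. Our population risk guarantee requires convexity and concavity. Whether unnormalized, tapered free AT reduces robust overfitting in deep networks remains an empirical question.

## A Proofs

### A.1 Proof of Theorem 2

**Lemma 1.** *Let $\mathcal P$ be the projection onto a closed convex set. Suppose $v=\mathcal P(a)-\mathcal P(a')$ and $a-a'=Mu+g$, where $M$ is symmetric, $0\preceq M\preceq qI$ and $q>0$. Then*
$$\|v\|^2-q^2\|u\|^2+\tfrac12\|v-qu\|^2\le2\langle v,g\rangle .$$

*Proof.* Put $u'=qu$ and $Q=I-M/q$, so that $0\preceq Q\preceq I$. Firm nonexpansiveness gives $\|v\|^2\le\langle v,Mu+g\rangle$, that is,
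$$\langle v,g\rangle\ge\langle v,v-u'\rangle+\langle v,Qu'\rangle.$$
Now use $2\langle v,v-u'\rangle=\|v\|^2-\|u'\|^2+\|v-u'\|^2$ and
$$4\langle v,Qu'\rangle=\langle v+u',Q(v+u')\rangle-\langle v-u',Q(v-u')\rangle\ge-\|v-u'\|^2.\qquad\square$$

Let $S,S'$ differ at index $j^*$, and couple the batches and starts of the two runs. Fix a round. Let $d_i$ be the difference of the weights before replay $i$. Let $e_i$ collect the differences of the perturbations for $j\in B\setminus\{j^*\}$, with inner product $\frac1b\sum_j\langle\cdot,\cdot\rangle$. Then $e_0=0$.

For each shared example, average the Hessian over the segment joining the two runs. Before projection, the differences after replay $i$ are then

$$
(I-\eta_iP_i)d_i-\eta_iC_i^*e_i-\eta_i\psi_i
\qquad\text{and}\qquad
(I+\alpha H_i)e_i+\alpha C_id_i. \tag{1}
$$

Here $P_i$ and $H_i$ are symmetric, with $-\rho_wI\preceq P_i\preceq\beta I$ and $-\beta I\preceq H_i\preceq\rho_\delta I$, and $\|C_i\|\le\beta$. The term $\psi_i$ comes from the differing example and satisfies
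$$\|\psi_i\|\le\psi:=\frac{2L}b\mathbf 1_{\{j^*\in B\}}.$$

Put $q=1+\alpha\rho_\delta\le e^{\sigma/m}$. Admissibility gives $p_{i+1}\le e^{-2\sigma/m}p_i$, so

$$q^2\eta_{i+1}\le\eta_i. \tag{2}$$

**Lemma 2** (Growth in one round). *For all $k\le m$, we have $\|d_k\|\le e^{(\rho_w+\alpha\beta^2)\eta}(\|d_0\|+\eta\psi)$. Under the hypotheses of Theorem 2(b), we have $\|d_k\|\le\|d_0\|+2\eta\psi$.*

*Proof. General case.* If $\eta_i=0$, then by (2) the weights do not move again in this round. So assume $\eta_i>0$, and define
$$q_i=1+\eta_i\rho_w,\qquad\nu_i=\frac{\eta_iq}{\alpha q_i},\qquad\Phi_i^2=\|d_i\|^2+\nu_i\|e_i\|^2 .$$
Drop $\psi_i$ from (1), divide the first vector by $q_i$, and multiply the second by $\sqrt{\nu_i}/q$. The result is $(M+J)(d_i,\sqrt{\nu_i}e_i)$, where $M$ is symmetric with $0\preceq M\preceq I$ and
$$J=\sqrt{\frac{\eta_i\alpha}{qq_i}}\begin{pmatrix}0&-C_i^*\\C_i&0\end{pmatrix}.$$
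Since $J$ is skew,
$$
\begin{aligned}
\|(M+J)v\|^2&=\|Mv\|^2-2\langle(I-M)v,Jv\rangle+\|Jv\|^2\\
&\le\|Mv\|^2+\|(I-M)v\|^2+2\|Jv\|^2\le(1+2\eta_i\alpha\beta^2)\|v\|^2 .
\end{aligned}
$$
By (2), $\nu_{i+1}\le\eta_i/(\alpha q)\le q_i^2\nu_i/q^2$. Projections are nonexpansive, so
$$\Phi_{i+1}\le e^{(\rho_w+\alpha\beta^2)\eta_i}\Phi_i+\eta_i\psi.$$
The first claim follows from $\Phi_0=\|d_0\|$.

*Bilinear case.* Now $C_i=C_0$ for all $i$. Put $f_i=e_i-qe_{i-1}$. Lemma 1 gives
$$
\begin{aligned}
\|d_{i+1}\|^2-\|d_i\|^2+\tfrac12\|d_{i+1}-d_i\|^2&\le-2\eta_i\langle e_i,C_0d_{i+1}\rangle+2\eta_i\psi\|d_{i+1}\|,\\
\tfrac{\eta_i}{\alpha}\big(\|e_i\|^2-q^2\|e_{i-1}\|^2+\tfrac12\|f_i\|^2\big)&\le2\eta_i\langle e_i,C_0d_{i-1}\rangle .
\end{aligned}
$$
Sum the first inequality over $0\le i<k$ and the second over $1\le i<k$. By (2) and $e_0=0$, the sum of the terms $\eta_i(\|e_i\|^2-q^2\|e_{i-1}\|^2)$ is nonnegative. With $E=\sum_{1\le i<k}\eta_i\|f_i\|^2$ and $\bar d=\max_{i\le m}\|d_i\|$, we obtain
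$$
\|d_k\|^2-\|d_0\|^2+\frac12\sum_{i<k}\|d_{i+1}-d_i\|^2+\frac E{2\alpha}
\le2\beta\sum_{1\le i<k}\eta_i\|e_i\|\,\|d_{i+1}-d_{i-1}\|+2\eta\psi\bar d .
$$
By the triangle inequality and $2xy\le4x^2+y^2/4$, the first term on the right is at most
$$\frac12\sum_{i<k}\|d_{i+1}-d_i\|^2+8\beta^2\sum_{i<k}\eta_i^2\|e_i\|^2 .$$
Because $e_0=0$, we have $e_i=\sum_{j=1}^iq^{i-j}f_j$. Also, (2) gives $\sqrt{\eta_i}\,q^{i-j}\le\sqrt{\eta_j}$. Cauchy–Schwarz then yields $\eta_i\|e_i\|^2\le mE$, so
$$8\beta^2\sum_{i<k}\eta_i^2\|e_i\|^2\le8\beta^2\eta mE\le\frac E{2\alpha}.$$
Thus $\|d_k\|^2\le\|d_0\|^2+2\eta\psi\bar d$ for every $k$, which implies $\bar d\le\|d_0\|+2\eta\psi$. $\square$

In every round, $\mathbb E\psi=2L/n$. Iterating Lemma 2 bounds the expected distance between any two corresponding iterates by $2Lte^{(\rho_w+\alpha\beta^2)t}/n$ in case (a), and by $4Lt/n$ in case (b). The same bounds hold for averages, and Theorem 1 completes the proof. $\square$

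### A.2 Proof of Theorem 3

We use the standard inequality for a projected ascent step $\delta\mapsto\delta^+$ on a concave $\beta$-smooth function $g$ with $\alpha\le1/\beta$:

$$g(\delta^*)-g(\delta^+)\le\frac{\|\delta-\delta^*\|^2-\|\delta^+-\delta^*\|^2}{2\alpha}\qquad(\delta^*\in\Delta). \tag{3}$$

Fix a round $r$ and an example in its batch $B_r$. Summing (3) gives
$$\sum_{i<m}[h(w_i,\delta^*)-h(w_i,\delta_{i+1})]\le \frac{D^2}{2\alpha}.$$
Each weight step has length at most $\eta L/m$, so
$$
\begin{aligned}
\sum_{i<m}[h(w_i,\delta_{i+1})-h(w_i,\delta_i)]
&=h(w_{m-1},\delta_m)-h(w_0,\delta_0)+\sum_{i=1}^{m-1}[h(w_{i-1},\delta_i)-h(w_i,\delta_i)]\\
&\le\Omega+2\eta L^2 .
\end{aligned}
$$
Let $\bar w_r$ be the average of the weights in the round. Convexity in $w$ and maximization over $\delta^*$ give
$$\ell(\bar w_r;z)\le\frac1m\sum_{i<m}h(w_i,\delta_i;z)+\frac{D^2}{2\tau}+\frac{\Omega+2\eta L^2}m .$$

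Let $R_{B_r}$ be the batch average of $\ell$. The projected descent inequality, together with $h\le\ell$, gives
$$
\frac1b\sum_{j\in B_r}h(w_i,\delta_{j,i};z_j)\le R_{B_r}(w^*)+\frac{m}{2\eta}\big(\|w_i-w^*\|^2-\|w_{i+1}-w^*\|^2\big)+\frac{\eta L^2}{2m}.
$$
Averaging over all replays and rounds, we obtain
$$\frac1N\sum_r\mathbb ER_{B_r}(\bar w_r)\le R(w^*)+\frac{\|w^*\|^2}{2t}+\frac{D^2}{2\tau}+\frac{\Omega+3\eta L^2}m .$$

If $b=n$, then $R_{B_r}=R_S$. Otherwise, $w_{r,0}$ is independent of $B_r$ given $S$, and $\|\bar w_r-w_{r,0}\|\le\eta L/2$. Hence $\mathbb ER_S(\bar w_r)\le\mathbb ER_{B_r}(\bar w_r)+\eta L^2$. Convexity of $R_S$ finishes the proof. $\square$

### A.3 Proof of Theorem 4

We first construct an attack problem whose $\mu$-averaged effect on the weights cancels the gradient of a strongly convex function. This lets $A_\mu$ simulate SGD on a nonconvex loss. We then construct a nonconvex loss on which SGD identifies its training set in logarithmic time. All constants depend only on $\mu$ and $\sigma$.

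**Lemma 3** (Negative response). *There is a smooth family $H(s)$, $s\ge0$, of positive definite $2\times2$ matrices, constant outside a compact subset of $(0,\infty)$, such that the solution $V=(V^{(1)},V^{(2)})$ of*
$$\dot V=(1,0)-(H(s)-\sigma I)V,\qquad V(0)=0,$$
*satisfies $\int V^{(1)}d\mu<0$.*

*Proof.* Extend $\tilde\mu=e^{2\sigma s}\mu$ by zero beyond $1$. Suppose that $\int q'\,d\tilde\mu\ge0$ for all nonnegative $q\in C_c^\infty(0,\infty)$. Then $\tilde\mu$ has a nonpositive distributional derivative on $(0,\infty)$, so it has a non-increasing density there. This contradicts the assumption on $\mu$.

Hence some such $q$ has $\int q'd\tilde\mu<0$. Take a cutoff $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on the support of $q$, and put $g=\chi\sqrt{q+\epsilon}$. Then $g^2=q+\epsilon\chi^2$, so $\int gg'\,d\tilde\mu<0$ for small $\epsilon>0$. Rescale $g$ so that $|e^{\sigma s}g'|<1$.

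Let $\vartheta=\arccos(e^{\sigma s}g')$, $u=(\cos\vartheta,\sin\vartheta)$ and $u_\perp=(-\sin\vartheta,\cos\vartheta)$. For large $K$, set
$$H=Ku_\perp u_\perp^\top+K^{-1}I.$$
Writing $V=V_\parallel u+V_\perp u_\perp$, we have
$$
\dot V_\parallel=\cos\vartheta+(\sigma-K^{-1})V_\parallel+\dot\vartheta V_\perp,\qquad
\dot V_\perp=-\sin\vartheta+(\sigma-K^{-1}-K)V_\perp-\dot\vartheta V_\parallel .
$$
Since $H\succeq0$, we have $\|V\|\le e^\sigma$ on $[0,1]$. The second equation therefore gives $V_\perp=O(1/K)$. The first then gives $V_\parallel\to e^{\sigma s}g$ uniformly as $K\to\infty$. Thus $V^{(1)}\to e^{2\sigma s}gg'$ uniformly on $[0,1]$, and a sufficiently large $K$ works. $\square$

**Lemma 4** (Cancelling strong convexity). *There are positive constants $r_0,k_0,m_0,C_0$ with the following property. For every $p\ge1$ and $m\ge m_0$, there is a convex $C^2$ function $G(\theta,v)$ of $\theta\in\mathbb R$ and $v=(v^{(1)},v^{(2)})\in\mathbb R^p\times\mathbb R^p$, whose derivatives of order at most two are bounded by $C_0$ on the unit ball.*

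*For inputs $u_0,\dots,u_{m-1}\in\mathbb R^p$ of norm at most $r_0$, let $(\theta_i,v_i)$ be generated from zero by ascent steps of size $1/m$ on*
$$\langle u_i,v^{(1)}\rangle-G(\theta,v)+\tfrac\sigma2\|v\|^2.$$

*(i) Each step has length at most $1/(2m)$, and $\|v_i\|\le C_0\max_j\|u_j\|$. Changing each input by at most $\epsilon$ changes $v_i$ by at most $C_0\epsilon$. A coordinate that vanishes in $u_0,\dots,u_{i-1}$ vanishes in $v_i^{(1)}$.*

*(ii) There is a smooth radial function $\Psi$, with $\Psi(0)=0$ and $k_0I\preceq\nabla^2\Psi\preceq C_0I$ on $\|u\|\le r_0$, such that constant inputs $u_i=u$ give*
$$\sum_ip_iv_i^{(1)}=-\nabla\Psi(u).$$

*Proof.* Reparametrize $H$ by $\theta=(1-e^{-s})/4$, extend it as a constant to all of $\mathbb R$, and let it act on $v$ as $H\otimes I_p$. Consider
$$G_0=\tfrac12(\theta-\tfrac14)^2+\tfrac12\langle v,H(\theta)v\rangle.$$
Its Hessian has $\theta\theta$ entry $1+O(\|v\|^2)$, mixed block $O(\|v\|)$, and $vv$ block at least $K^{-1}I$. It is therefore positive semidefinite on $\|v\|\le2r_*$, for a small constant $r_*$.

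Let $\chi$ be a smooth cutoff equal to $1$ on $[0,2r_*]$ and to $0$ beyond $3r_*$. Define
$$G=\tfrac12(\theta-\tfrac14)^2+\tfrac12\chi(\|v\|)\langle v,H(\theta)v\rangle+K'(\|v\|^2-r_*^2)_+^3 .$$
The last term is convex and $C^2$. On $\|v\|\ge2r_*$, it contributes at least $54K'r_*^4I$ to the $vv$ block. In that region, the $\theta\theta$ entry is at least $1/2$ for small $r_*$, and all other contributions are bounded independently of $K'$ and $p$. By the Schur complement criterion, $G$ is convex for a large constant $K'$. It equals $G_0$ on $\|v\|\le r_*$.

While $\|v_i\|\le r_*$, the iteration is
$$
v_{i+1}=v_i+\tfrac1m\big[(u_i,0)-(H(\theta_i)-\sigma I)v_i\big],\qquad
\theta_{i+1}=\theta_i+\tfrac1m\big[\tfrac14-\theta_i-\tfrac12\langle v_i,H'(\theta_i)v_i\rangle\big]. \tag{4}
$$
For $m\ge\sup\|H\|$, induction gives $\|v_i\|\le e^\sigma\max_j\|u_j\|$, which is at most $r_*$ for small $r_0$. It also gives $|\theta_i-\frac14|\le\frac14+O(r_0^2)$. Each step thus has length at most $(\frac14+O(r_0))/m\le1/(2m)$. The bracketed expressions in (4) have dimension-free Lipschitz constants, so the discrete Grönwall inequality gives the sensitivity bound. The claim about coordinates holds because $H\otimes I_p$ does not mix the $p$ coordinates. This proves (i).

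For constant inputs, (4) has the solution $v_i=V_i(\varrho)\otimes u$, where $\varrho=\|u\|^2$ and $V_i\in\mathbb R^2$. The pair $(\theta_i,V_i)$ satisfies (4) with input $(1,0)$ and with the quadratic term multiplied by $\varrho$. Differentiating this recursion shows that $\partial_\varrho V_i$ is bounded on $[0,1]$, uniformly in $i$ and $m$. At $\varrho=0$, the recursion is the Euler scheme for the equation in Lemma 3, so $V_i(0)=V(i/m)+O(1/m)$.

Consequently, $\Gamma(\varrho)=-\sum_ip_iV_i^{(1)}(\varrho)$ has a bounded derivative, and
$$\Gamma(0)=-\int V^{(1)}d\mu+O(1/m).$$
Put $\Psi(u)=\frac12\int_0^{\|u\|^2}\Gamma$. Then $\nabla\Psi=\Gamma u$ and $\nabla^2\Psi=\Gamma I+2\Gamma'uu^\top$. Taking $m_0$ large and $r_0$ small proves (ii). $\square$

**The nonconvex loss.** Let $Z=\{1,\dots,2n\}$, and let $\Lambda\ge2$ be chosen below. The variable $\omega=(\omega_0,\dots,\omega_\Lambda)$ has blocks $\omega_k\in(\mathbb R^Z)^{\otimes2^k}$ for $k<\Lambda$. The last block has one coordinate, with basis vector $\mathbf e_I$, for each $I\subseteq Z$. In block $\Lambda-1$, let $\Pi_I$ project onto the tuples whose set of entries is exactly $I$. These projections are mutually orthogonal.

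Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For unit vectors $u$, define
$$Q_k(u)=u\otimes u\quad(1\le k<\Lambda),\qquad Q_\Lambda(u)=\sum_I\varphi\big(\|\Pi_Iu\|^2-\tfrac14\big)\mathbf e_I .$$
Fix $0<s_0\le1/64$ with $2s_0\|\varphi'\|_\infty\le1/4$, and set
$$
\begin{aligned}
F(\omega;z)={}&-\tfrac12\|\omega_0\|^2+\tfrac14\|\omega_0\|^4-s_0\big(1-\varphi(2\|\omega_0\|)\big)\omega_0(z)\\
&+\sum_{k=1}^\Lambda\Big[\tfrac12\|\omega_k\|^2-\varphi(\|\omega_{k-1}\|)\Big\langle\omega_k,Q_k\Big(\frac{\omega_{k-1}}{\|\omega_{k-1}\|}\Big)\Big\rangle\Big].
\end{aligned}
$$
The cutoffs make $F$ smooth. At most one $I$ has $\|\Pi_Iu\|^2>1/2$, and all other summands of $Q_\Lambda$ vanish together with their derivatives. Hence $\|Q_k\|\le1$, and on
$$X=\{\omega:\|\omega_k\|\le2\text{ for all }k\}$$
each term of $F$ has derivatives of order at most two bounded by an absolute constant. Each block occurs in a bounded number of terms. Therefore, on $X$,

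$$|F|=O(\Lambda),\qquad\|\nabla F\|=O(\sqrt\Lambda),\qquad\|\nabla^2F\|=O(1). \tag{5}$$

**Lemma 5** (Identifying the sample). *There are absolute constants $\gamma_0,C_1>0$ and a choice $\Lambda=\Theta(\log n)$ with the following property. Let $U\subseteq Z$ be the set of values in a sample of size $n$. Run mini-batch SGD on $F$ from zero, with step $\gamma\le\gamma_0b/(n\log n)$. With probability at least $0.999$ over the batches, every iterate $\omega^r$ satisfies*
$$\max_k\|\omega_k^r\|\le1,\qquad\|\omega^r_{\Lambda-1}-\Pi_U\omega^r_{\Lambda-1}\|\le\tfrac14\|\omega^r_{\Lambda-1}\|,\qquad\omega^r_\Lambda=l^r\mathbf e_U,$$
*where $l^r\ge0$, and $l^r\ge1/2$ for all $r\ge C_1\Lambda/\gamma$.*

*Proof.* Let $\pi_r\in\mathbb R^Z$ be the empirical distribution of batch $r$, and let $r_1=\lceil1/\gamma\rceil$. By the Chernoff bound,
$$\gamma\sum_{r<r_1}\pi_r(z)\ge\frac1{2n}\qquad\text{for all }z\in U,$$
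except with probability $ne^{-b/(8\gamma n)}$. This is at most $0.001$ for small $\gamma_0$. We work on the complementary event.

*First phase.* Until $\|\omega_0\|$ exceeds $1/4$, the other blocks remain zero, and the update is
$$
\omega_0\leftarrow\Big[1+\gamma\Big(1-\|\omega_0\|^2-2s_0\varphi'(2\|\omega_0\|)\frac{\langle\pi_r,\omega_0\rangle}{\|\omega_0\|}\Big)\Big]\omega_0+\gamma s_0\big(1-\varphi(2\|\omega_0\|)\big)\pi_r .
$$
The entries stay nonnegative and supported on $U$, and the square bracket lies in $[1+\gamma/2,1+\gamma]$. For $r\le r_1$, this gives $\|\omega_0^r\|\le s_0(e^2-1)<1/8$, so the last term equals $\gamma s_0\pi_r$. Hence $\omega_0^{r_1}(z)\ge s_0/(2n)$ on $U$.

The entries then grow geometrically. After $O(\log n/\gamma)$ further rounds, the norm first exceeds $1/4$, and at that time it is at most $1/2$. Let $\hat u_0$ be the direction of $\omega_0$ at that time. It is supported on $U$, where its entries are at least $s_0/(2n)$.

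Define $\hat u_k=Q_k(\hat u_{k-1})$. The squared entries of $\hat u_{\Lambda-1}$ form the law of $2^{\Lambda-1}$ independent draws from the distribution $\hat u_0(\cdot)^2$. Thus
$$1-\|\Pi_U\hat u_{\Lambda-1}\|^2\le n\exp\big(-2^{\Lambda-1}s_0^2/(4n^2)\big)\le\tfrac1{16}$$
for a suitable $\Lambda=\Theta(\log n)$. In particular, $\hat u_\Lambda=\mathbf e_U$.

*Second phase.* On the unit sphere, $u\mapsto\langle\hat u_k,Q_k(u)\rangle$ attains its maximum $1$ at $\hat u_{k-1}$, so its tangential gradient vanishes there. The data-dependent term of $F$ vanishes while $\|\omega_0\|>1/4$. The iterates therefore keep the form $\omega_k=l_k\hat u_k$, with
$$l_0\leftarrow l_0+\gamma\big(l_0-l_0^3+\varphi'(l_0)l_1\big),\qquad l_k\leftarrow l_k+\gamma\big(\varphi(l_{k-1})-l_k+\varphi'(l_k)l_{k+1}\big),$$
where $l_{\Lambda+1}=0$.

All $l_k$ stay in $[0,1]$. Indeed, $\varphi'(l_k)=0$ when $l_k\ge1/2$, and otherwise the increment is at most $\gamma(1+\|\varphi'\|_\infty)\le1/2$. The value $l_0$ is nondecreasing and reaches $1/2$ in $O(1/\gamma)$ rounds. Once $l_{k-1}\ge1/2$ permanently, $1-l_k$ is multiplied by at most $1-\gamma$ in each round. So $l_k\ge1/2$ permanently after $r_1$ more rounds. Induction on $k$ finishes the proof. $\square$

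**The adversarial problem.** Let $z$ be uniform on $Z$, and apply Lemma 4 with $p=\dim\omega$. Choose a constant $c_1>0$ with $c_1\|\nabla^2F\|\le k_0$ on $X$. Define
$$\gamma=\frac{2C_1\Lambda}N,\qquad a=c_2\min\Big\{1,\frac1\Lambda\sqrt{\frac t\tau}\Big\},\qquad\kappa^2=\frac{2C_1\Lambda\,\tau a^2}{c_1t}.$$
Since $\kappa^2\le2C_1c_2^2/(c_1\Lambda)$, a small constant $c_2\le1$ ensures $\kappa\|\omega\|\le r_0$ on $X$. Either hypothesis on $N$ makes $\gamma$ small enough for Lemma 5.

Let $W=aX$ and write $w=a\omega$. The perturbation is $\delta=(\theta,v,\xi,\zeta)$. The block $\xi$ has the dimension of $w_\Lambda$, and the dimension of $\zeta$ is chosen at the end. Let $E_z$ project the last block onto the coordinates $I\not\ni z$. Set
$$
\begin{aligned}
h(w,\delta;z)={}&\frac1\tau\Big[\Psi(\kappa\omega)+c_1\kappa^2F(\omega;z)+\kappa\langle\omega,v^{(1)}\rangle-G(\theta,v)+\frac\sigma2\|v\|^2-\frac12\|\zeta\|^2\Big]\\
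&+\frac14\langle\xi,E_zw_\Lambda\rangle .
\end{aligned}
$$
This loss is convex in $w$, has bilinear coupling, and satisfies $\nabla^2_{\delta\delta}h\preceq(\sigma/\tau)I$.

By (5) and Lemma 4, the square bracket is $O(1)$. The three Hessian blocks have norms
$$O\Big(\frac{\kappa^2}{\tau a^2}\Big)=O\Big(\frac\Lambda t\Big),\qquad\text{at most }\ \frac14+\frac\kappa{\tau a}=\frac14+O\Big(\sqrt{\frac\Lambda{t\tau}}\Big),\qquad O\Big(\frac1\tau\Big).$$
The Lipschitz constant in $w$ is at most $\frac14+O(\kappa/(\tau a))$, and $|h|\le a/2+O(1/\tau)$. The problem is therefore normalized when $C$ is large. Furthermore, uniformly on $W$,

$$\ell(w;z)=\tfrac14\|E_zw_\Lambda\|+O(1/\tau). \tag{6}$$

**The trajectory.** First suppose that every attack starts with $(\theta,v,\xi)=0$ and an arbitrary $\|\zeta\|\le1$. Work on the event of Lemma 5, and let $\omega^r$ be the SGD iterates for the same batches.

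As long as $w_\Lambda$ is a multiple of $\mathbf e_U$, every training example has $E_zw_\Lambda=0$, so $\xi$ stays zero. The pair $(\theta,v)$ then follows Lemma 4 with inputs $\kappa\omega$, identically for all members of the batch. Projection onto $\Delta$ is inactive, because after $i\le m$ steps
$$\|\delta\|\le(1-1/m)^i+i/(2m)\le1 .$$
Let $F_B$ be the batch average of $F$. Before projection onto $W$, replay $i$ performs

$$\omega\leftarrow\omega-\gamma p_i\Big[\nabla F_B(\omega)+\frac{\nabla\Psi(\kappa\omega)+v_i^{(1)}}{c_1\kappa}\Big]. \tag{7}$$

For $A_{\rm PGD}$, the weights are constant during the attack. By Lemma 4(ii), the fraction in (7) vanishes at the only weight update. By induction, the algorithm follows $\omega^r$ exactly, and $w_\Lambda$ remains a multiple of $\mathbf e_U$.

For a general schedule, we prove two claims by induction over the updates. First, all iterates in round $r+1$ are within $1/100$ of $\omega^r$. Second, their last blocks are multiples of $\mathbf e_U$.

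The bracket in (7) is $O(\sqrt\Lambda)$, so $\omega$ moves by $O(\gamma\sqrt\Lambda)$ in one round. By Lemma 4(i), $v_i/\kappa$ differs by $O(\gamma\sqrt\Lambda)$ from its value for frozen weights. Lemma 4(ii) and (5) then show that one round equals one SGD step on $F_B$, up to an error $O(\gamma^2\sqrt\Lambda)$. The SGD map is $(1+O(\gamma))$-Lipschitz on $X$. The accumulated deviation, including motion within a round, is therefore at most
$$O\big((N\gamma^2+\gamma)\sqrt\Lambda\big)\,e^{O(\gamma N)}\le n^{O(1)}/N.$$
This is less than $1/100$ when $N\ge n^C$. It proves the first claim and shows that projection onto $W$ is inactive.

For the second claim, fix $I\ne U$. If $\|\omega_{\Lambda-1}\|\le1/4$, then $\varphi(\|\omega_{\Lambda-1}\|)=0$. Otherwise, the first claim and Lemma 5 give $\|\Pi_I\omega_{\Lambda-1}\|\le0.3\|\omega_{\Lambda-1}\|$, so coordinate $I$ of $Q_\Lambda$ is zero. In both cases, coordinate $I$ of the last block of $\nabla F_B$ vanishes. The same holds for $\nabla\Psi$, since $\Psi$ is radial, and for $v_i^{(1)}$, by Lemma 4(i). This closes the induction.

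**The risks.** Lemma 5 gives $l^r\ge1/2$ for $r\ge N/2$. Hence, with probability at least $0.999$, either output satisfies $\hat w_\Lambda=al\,\mathbf e_U$ with $l\ge1/5$. On this event, (6) gives $R_S(\hat w)=O(1/\tau)$. A fresh example lies outside $U$ with probability at least $1/2$, so $R(\hat w)\ge a/40-O(1/\tau)$.

Equation (6) also gives $R(0)=O(1/\tau)$, and
$$-O(1/\tau)\le\ell\le a/2+O(1/\tau)$$
everywhere. This proves the claim about the empirical risk. It also shows that the expected gap and $\mathbb ER(\hat w)-R(0)$ are both at least $a/50-O(1/\tau)$. Since $a\tau=c_2\min\{\tau,\sqrt{t\tau}/\Lambda\}$, both are at least $a/100$ when $C$ is large.

**Uniform starts.** Let $\dim\zeta\to\infty$ with everything else fixed. For a uniform point of the unit ball, the component $(\theta,v,\xi)$ tends to zero in probability. The output is a Lipschitz function of the finitely many starts, with a constant independent of $\dim\zeta$. It therefore converges in probability to the output analyzed above. The losses are bounded and Lipschitz in $w$, so a sufficiently large finite dimension gives the theorem, after adjusting the constants. $\square$

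### A.4 Proof of Theorem 5

By (3), the attack value is nondecreasing, and after $m-1$ steps it is within $D^2/(2\alpha(m-1))\le D^2/\tau$ of the maximum. The resulting weight gradient is thus a $(D^2/\tau)$-subgradient of $\ell$. For a shared example, the gradients $g,g'$ in two coupled runs satisfy
$$\langle g-g',w-w'\rangle\ge-2D^2/\tau.$$
If $d_r$ is the weight difference after round $r$, then
$$\|d_r\|^2\le\|d_{r-1}\|^2+\frac{4\eta D^2}\tau+4\eta^2L^2+\frac{4\eta L}b\|d_{r-1}\|\,\mathbf 1_{\{j^*\in B_r\}}.$$
Summing and solving the resulting quadratic inequality gives
$$\max_r\|d_r\|\le2D\sqrt{t/\tau}+2L\sqrt{\eta t}+\frac{4\eta L}b\,\#\{r:j^*\in B_r\}.$$
The count has expectation $Nb/n$. Apply Theorem 1. $\square$

### A.5 Proof of Corollary 2

For $A_{\rm Free}$, take $N=1$, $m=T$, $\eta=\sqrt T$ and $\alpha=1/\sqrt T$. Then $\eta_i=1/\sqrt T$ and $t=\tau=\sqrt T$. Theorems 2(a) and 3 give excess risk $O(T^{-1/2}+\sqrt T/n)=O(T^{-1/2})$.

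For $A_{\rm PGD}$, let $C\ge1$ be the constant of Theorem 4 with $\sigma=0$. First take $h=-sw$ on $W=[0,1]$, with $s=\min\{1,1/(2t)\}$. All iterates are at most $1/2$, so the excess risk is at least $s/2$. This settles the case $t\le C'\log^2n$, where $C'$ is a large constant. Assume from now on that $t>C'\log^2n$.

If $\tau\ge C$, then Theorem 4 applies, since $N\ge t$ and $b=n$. As $t\tau\le T$, the worst-case excess risk is at least
$$\max\Big\{\frac1{4t},\ c\min\Big\{1,\frac t{\sqrt T\log n}\Big\}\Big\}\ge \frac{c'\,T^{-1/4}}{\sqrt{\log n}}.$$

If $\tau<C$, take $h=sw(\delta_1-\frac12)$ on $W=[0,1]$, with $s=1/(4C)$. Then $\ell=sw/2$. An attack started at $\delta_1=0$ has $\delta_1\le\tau s\le1/4$. Hence $w$ increases by at least $\eta s/4$ per round until it reaches $1$. For large $C'$, both outputs are at least $1/2$, and the excess risk is at least $s/4$. Uniform starts are handled by increasing the dimension, as in Appendix A.3. $\square$

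### A.6 Proof of Theorem 6

**The network.** Let $N_0=N/16$, and let $(z,y)$ be uniform on $Z\times\{\pm1\}$, where $Z=\{1,\dots,n^2\}$. The weights are $w_0\in[-2,2]$ and $w_{I,k}\in[-2\eta,2\eta]$, for $I\subseteq Z$ and $1\le k\le N$. Put $\lambda=1/(100N2^{|Z|})$. Define offsets $o_{I,k}=(N|I|+k)o$, where $o>0$ is so small that all offsets are less than $\lambda\eta/n$.

The input has coordinates $x_0=3y$ and $x_{I,k}=0$, together with
$$(x_I',x_I'')=\begin{cases}(3y,6),&z\in I,\\(6,0),&z\notin I.\end{cases}$$
Let $\phi$ be a smooth odd activation with $\phi(u)=u$ on $[-1,1]$, $\phi=1$ on $[2,4]$, and $\phi=0$ on $[5,7]$. Define
$$f_w(x)=w_0\phi(x_0)+\sum_{I,k}\Big[(1-o_{I,k}-w_{I,k})\phi(x_{I,k})+w_{I,k}\Big(\frac8t\phi(x_I'')-\lambda\phi(x_I')\Big)\Big].$$
On the unit $\ell_1$ ball, $h$ is affine in each of $w$ and $\delta$, and

$$
\ell=-w_0+\lambda\sum_{I\ni z}\sum_kw_{I,k}+\max\Big\{\max_{I,k}(1-o_{I,k}-w_{I,k}),\ \max_{I\not\ni z}\frac8t\Big|\sum_kw_{I,k}\Big|\Big\}. \tag{8}
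$$

The term with $\lambda$ has absolute value at most $\eta/50$.

**Part (a).** Let $U$ be the set of training values of $z$. With probability at least $1-ne^{-N_0/n}\ge1-1/n$, all of them appear in the first $N_0$ rounds. Work on this event, and let $U_r$ be the set of values seen before round $r$.

We claim that, in round $r$, the exact attack on every batch member uses the coordinate $(U_r,k)$, where $k$ is the smallest index not yet used with $U_r$.

Suppose this holds for the earlier rounds. Each used weight has then been increased once, by $\eta$. In addition, each round has decreased $w_{I,k}$ by $\lambda\eta$ times the fraction of its batch lying in $I$. This drift totals at most $\eta/100$. Sets containing $U_r$ have the largest drift. Every other set has at least $\lambda\eta/n$ less drift, which exceeds every offset. Thus the first inner maximum in (8) is attained uniquely at the claimed pair, with value greater than $0.99$.

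For a training example, $z\notin I$ implies $I\ne U$, so at most $N_0$ weights in block $I$ have been used. The second inner maximum is therefore at most $8(1/16+1/100)=0.58$. This proves the claim.

After $\lceil2\sqrt n\rceil$ rounds, $w_0=2$. From then on, $\ell\le-0.9$ on every training example. By convexity, $\ell<0$ on every training example at $\bar w$ as well. Up to round $N_0$, the bound $0.58$ holds for all $z$, so the iterate after round $N_0$ has robust test error $0$.

After round $N_0$, every round uses a new weight in block $U$. Both at the last iterate and on average over the iterates, at least $0.4N$ weights in this block have been used. For $z\notin U$, the second inner maximum is thus at least $8(0.4-0.01)>3$, and $\ell>0$. Finally, $\Pr(z\notin U)\ge1-1/n$.

For the normalized algorithm of Remark 3, the additional replay at $\delta=0$ only doubles the drift and the speed of $w_0$. The two bounds above become $0.66$ and $3.04$, and the same proof applies.

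**Part (b).** The coupling is bilinear, with squared norm at most $1+64N/t^2\le2$. The assumptions hold with
$$\beta=\sqrt2,\quad L=3,\quad D=2,\quad\Omega=32,\quad\rho_w=\rho_\delta=0,$$
and $16\beta^2\eta\tau\le1$. The comparator with $w_0=2$ and all other weights zero has risk at most $-1$. Since $t=\Theta(\sqrt n\log n)$, Theorems 2(b) and 3 show that both $\mathbb ER(\bar w)$ and $\mathbb ER_S(\bar w)$ are at most $-1+O(\log n/\sqrt n)$.

By (8), $\ell\ge-1-3\eta$ on $W$. Markov's inequality applied to $\ell+1+3\eta$ bounds both expected robust errors by $O(\log n/\sqrt n)$. $\square$
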